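# The Privacy Cost of Each Correct Digit in Distributed Convex Optimization over a Public Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $P\ge2$ agents who minimize a regularized empirical risk by exchanging messages that a computationally unbounded observer can read. Differential privacy (DP) rules out exact convergence whenever one record can move the minimizer. We therefore require DP only between neighboring datasets that have the same minimizer and the same local gradients there. A trusted curator meets this requirement at no cost. We show that over a public channel every further correct digit costs privacy.

Let each agent hold $N\ge\kappa$ convex $\kappa$-smooth losses on $\mathbb R^d$, with unit regularization, and suppose $Q=PN^2/(d\kappa^2)\ge1$. For $\epsilon\le1$ and $e^{-d}\le\delta\le c/Q$, the smallest attainable error lies between $\exp(-C\epsilon^2Q)$ and $\exp(-c\epsilon^2Q/\ln(1/\delta))$, up to a polynomial prefactor. The exponents agree up to a constant factor when leakage is measured by Hellinger distance. The lower bound allows arbitrary interaction and local computation. It implies that for finite $\epsilon$, and $\delta$ zero or polynomially small, no protocol meeting the requirement converges exactly, even for ridge regression in one variable. If the losses have Lipschitz Hessians and the local Hessians at the minimizer may also be disclosed, then exact linear convergence holds with probability $1-\delta$ at a finite total privacy budget.

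## 1. Introduction

Agent $p\in[P]$ holds a dataset $\mathcal D_p$ of $N$ losses $\ell_{p,1},\dots,\ell_{p,N}$. The agents seek the minimizer $w^*$ of

$$
\min_{w\in\mathcal W}\ F(w):=\frac1P\sum_{p=1}^Pf_p(w),\qquad f_p(w):=\frac1N\sum_{i=1}^N\ell_{p,i}(w)+\frac12\|w\|^2. \tag{1.1}
$$

The set $\mathcal W=\bigcap_p\mathcal W_p$ is a public, nonempty, closed convex subset of the unit ball of $\mathbb R^d$. Each loss is convex and has a $\kappa$-Lipschitz gradient.

Ryu and Kim [19] ask two things of an algorithm for such a model: its messages should be differentially private, and its iterates should converge with no residual error. Their privacy guarantee applies to each local update, and their bound on the total loss grows with the number of iterations. Some failure of this kind is unavoidable, because the exact minimizer is not a private function of the data.

In many applications, however, the solution is meant to be published. A power dispatch and its prices are an example. The agents then want the computation to reveal little beyond its result. This leads to the question we study: *can the agents solve (1.1) exactly while protecting what the solution and its multipliers do not reveal?*

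The optimality conditions involve only first derivatives, which suggests a positive answer. We prove that the answer is negative. The messages must also leak information about the curvature of the local objectives, and they must do so at a steady rate per digit of accuracy. The rate is governed by

$$
Q:=\frac{PN^2}{d\kappa^2}.
$$

### 1.1. Related literature

Under ordinary DP the optimal error decays polynomially in $N$, with a trusted curator [4] or without one [15]. The conflict between privacy and exact convergence has been studied in the control literature [12, 18], and the design of private distributed methods remains active [16, 21]. Wang and Nedić [20] obtain exact convergence at a finite budget when the gradients of neighboring objectives agree near the optimum. The usual impossibility argument compares neighbors with different minimizers. We know of no earlier lower bound, valid for all protocols, that uses only neighbors with the same minimizer and multipliers.

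Restricting DP to inputs with the same output is the output-constrained DP of He et al. [10]. For discrete functions, it is classical that protocols may have to reveal more than their output [8, 13]. Nisan and Segal [17] show that protocols for efficient allocation must reveal supporting prices.

Our algorithm uses the known idea of localization [9]. Noise that shrinks near the optimum also appears in [2, 11]. Our lower bound uses the product structure of transcripts and the Hellinger distance [3], the splitting of a bit into a random walk [5], and the uncertainty principle of Donoho and Stark [7]. Tracking an overlap that each message can reduce only slightly is in the spirit of Ambainis [1].

### 1.2. Contributions

Our main contribution is a lower bound for all protocols (Theorem 5.2). For $P\ge2$, $N\ge\kappa$, $Q\ge1$, bounded $\epsilon$ and polynomially small $\delta$, it limits the number of digits of $w^*$ that any participant can learn. Exact convergence is therefore impossible (Corollary 5.3).

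Second, we give an algorithm that attains this limit. When $\epsilon\le1$ and $d\ge\ln(1/\delta)$, the exponents in the two bounds differ by a factor $O(\ln(1/\delta))$ in terms of $\epsilon$. They differ by a constant factor in terms of Hellinger leakage (Corollary 5.4).

Third, we show that curvature is the only obstruction for losses with Lipschitz Hessians. Once the local Hessians at $w^*$ are disclosed, the same algorithm can run forever at a finite budget (Theorem 4.1).

These guarantees are weaker than ordinary DP, since the disclosed quantities are not protected. The lower bound does not cover cryptographic security or secret randomness shared by the agents, as in [22].

### 1.3. Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[P]=\{1,\dots,P\}$. The *affinity* of two measures with densities $g,g'$ is $\int\sqrt{gg'}$. For probability measures, the squared Hellinger distance $H^2$ is one minus the affinity. The letters $c,C$ denote positive constants that may change between occurrences.

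Section 2 gives definitions, and Section 3 gives the algorithm. Sections 4 and 5 treat privacy and convergence. The two convergence theorems are proved in the appendices.

## 2. Preliminaries

### 2.1. Protocols

In a *protocol*, the agents take turns publishing messages in standard Borel spaces, for finitely or countably many rounds. Each message is drawn from a measurable kernel that depends on the speaker's dataset and the earlier messages. The sequence of messages is the *transcript* $\Pi$.

This model includes public randomness and an untrusted server. It also includes private memory, because an agent can resample its state given its data and the transcript. An *estimate* $\hat w\in\mathcal W$ is a function of $\Pi$, the dataset of one fixed agent, and independent randomness. The estimate need not be published.

### 2.2. Differential privacy given the solution

Two instances $\mathcal D=(\mathcal D_1,\dots,\mathcal D_P)$ and $\mathcal D'$ are *neighbors* if they differ in one record of one agent. Two laws are *$(\epsilon,\delta)$-indistinguishable* if each gives every event at most $e^\epsilon$ times the probability given by the other, plus $\delta$. Define

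$$
S_1(\mathcal D):=\big(w^*,(\nabla f_p(w^*))_p\big),\qquad S_2(\mathcal D):=\big(S_1(\mathcal D),(\nabla^2f_p(w^*))_p\big).
$$

When $w^*$ is interior, the local gradients are, up to scaling, the multipliers of the consensus constraints.

**Definition 2.1.** Neighbors with the same value of $S_k$ are *$k$-twins*. A protocol is *$(\epsilon,\delta)$-DP given $S_k$* if its transcripts on any $k$-twins are $(\epsilon,\delta)$-indistinguishable. Its *leakage* is the supremum of $H^2$ between its transcripts on 1-twins.

Neighbors with a common interior minimizer are always 1-twins, since the local gradients there sum to zero. The lower bound uses Definition 2.1. The algorithm satisfies a stronger property, which also protects instances that have no twin.

A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if its output laws on any two neighbors are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use the following composition theorem [6]. Suppose that release $t$, given the earlier releases, adds $\mathcal N(0,\varsigma_t^2I)$ to a vector of sensitivity at most $\Delta_t$, where both numbers are fixed in advance. Then the sequence is $\mu$-GDP with $\mu^2=\sum_t\Delta_t^2/\varsigma_t^2$. This extends to infinite sequences by approximating events with events that depend on finitely many releases.

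**Definition 2.2.** A protocol is *$(\mu,\delta)$-simulatable from $S_k$* if there is a mechanism $\mathcal M(\mathcal D;s)$ with two properties.

1. For every fixed $s$, it is $\mu$-GDP over all neighbors.
2. The output $\mathcal M(\mathcal D;S_k(\mathcal D))$ can be coupled to equal either the real transcript or a symbol $\bot$, and $\bot$ has probability at most $\delta$.

**Lemma 2.3.** (i) Such a protocol is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,2\delta)$-DP given $S_k$. For $k=1$ its leakage is at most $\mu^2/4+8\delta$.

(ii) A protocol that is $(\epsilon,\delta)$-DP given $S_1$ has leakage at most $\epsilon^2/4+\delta$.

*Proof.* (i) Twins give the simulator the same $s$. The Gaussian tail bound makes its two outputs indistinguishable with the stated $\epsilon$ and with parameter $\delta$. Apply this to events that exclude $\bot$, and add the probability of $\bot$. For the leakage, $H^2$ is at most total variation, so the triangle inequality gives $H\le\mu/\sqrt8+2\sqrt\delta$.

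(ii) For $g\ge g'\ge0$ we have $(\sqrt g-\sqrt{g'})^2\le(g-e^\epsilon g')_++\epsilon^2g/4$. Integrate this inequality and its symmetric version. ∎

## 3. Localized objective perturbation

### 3.1. The proposed algorithm

Fix $\delta\in(0,1)$ and set

$$
\beta=\kappa+1,\quad E=\lceil16\beta\rceil,\quad r_j=2^{1-j},\quad d_j=d+\ln\frac{4j^2}{\delta},\quad \varsigma_j^2=\frac{PE\,r_{j-1}^2}{3600\,d_j}.
$$

**Algorithm 1.** Choose a public point $\bar w^0\in\mathcal W$. For phases $j=1,2,\dots$:

1. Set $\mathcal C_j=\{w\in\mathcal W:\|w-\bar w^{j-1}\|\le r_{j-1}\}$ and $w^{j,1}=\bar w^{j-1}$.
2. For $t\in[E]$, each agent publishes $\nabla f_p(w^{j,t})+\xi_p^{j,t}$, with fresh noise $\xi^{j,t}_p\sim\mathcal N(0,\varsigma_j^2I)$. With $G^{j,t}$ the average of these messages, set
$$
w^{j,t+1}=\arg\min_{w\in\mathcal C_j}\ \langle G^{j,t},w\rangle+\beta\|w-w^{j,t}\|^2. \tag{3.1}
$$
3. Set $\bar w^j=\frac1E\sum_{t=1}^Ew^{j,t+1}$.

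### 3.2. Comparison with the existing DP algorithm

As in [19], step (3.1) minimizes a linearized objective with a noisy linear term, so the iterates are feasible. Here the agents publish gradients, and (3.1) is solved over the intersection of the local sets using only public information.

The main difference is the noise level. In [19] it is calibrated to the full sensitivity of the gradient. Here it shrinks with the distance to $w^*$, because so does the part of the gradient that $S_1$ leaves undetermined.

## 4. Privacy analysis

**Theorem 4.1.** (i) The first $J$ phases of Algorithm 1 are $(\mu,\delta)$-simulatable from $S_1$ with
$$
\mu^2=240^2\,\frac{J}{Q}\cdot\frac{d_J}{d}.
$$

(ii) If every loss has a $\kappa_2$-Lipschitz Hessian, the entire infinite run is $(\mu,\delta)$-simulatable from $S_2$ with
$$
\mu=\frac{640\,\kappa_2\sqrt{d_1}}{N\sqrt P}.
$$

*Proof.* Given $s=(w,(\lambda_p)_p)$, the simulator runs Algorithm 1 with each gradient $\nabla f_p(z)$ replaced by
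$$
\lambda_p+\nabla f_p(z)-\nabla f_p(w).
$$
Before phase $j$, it stops and outputs $\bot$ if $\|\bar w^{j-1}-w\|>r_{j-1}$. For the true value of $s$, the replacement changes nothing. By Theorem 5.1 below, the simulator then stops with probability at most $\delta$.

For any fixed $s$, all queries $z$ made in phase $j$ satisfy $\|z-w\|\le2r_{j-1}$. Replacing a record therefore changes the mean of its owner's message by at most $4\kappa r_{j-1}/N$. It does not affect the other agents' kernels. Phase $j$ contributes
$$
\frac{E(4\kappa r_{j-1}/N)^2}{\varsigma_j^2}=\frac{240^2\kappa^2d_j}{PN^2}
$$
to $\mu^2$, which proves (i).

For (ii), the side input also contains matrices $A_p$, and the simulator adds $(A_p-\nabla^2f_p(w))(z-w)$ to the replacement. Each record now enters only through a Taylor remainder of norm at most $2\kappa_2r_{j-1}^2/N$. The contribution of phase $j$ becomes $240^2\kappa_2^2r_{j-1}^2d_j/(PN^2)$. Since $d_j\le jd_1$, we have $\sum_jr_{j-1}^2d_j\le64d_1/9$. ∎

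## 5. Convergence analysis

### 5.1. Assumptions

The upper bound needs only the assumptions stated after (1.1). For the lower bound we assume
$$
P\ge2,\qquad N\ge\kappa>0,\qquad \mathcal W\text{ is the unit ball}. \tag{5.1}
$$
For $Q\ge1$, define
$$
\bar d=d+\ln Q,\qquad \bar Q=Q\,\bar d/d,\qquad \chi=\frac{\kappa}{P^{3/2}N\sqrt{\bar d}}.
$$

### 5.2. Main results

**Theorem 5.1.** With probability at least $1-\delta$, Algorithm 1 satisfies $\|\bar w^j-w^*\|\le2^{1-j}$ for all $j\ge0$.

*Proof.* See Appendix A. ∎

**Theorem 5.2.** For every $\epsilon_0>0$ there are $c,C>0$, depending only on $\epsilon_0$, with the following property. Assume (5.1) and $Q\ge1$. There is a distribution on instances with quadratic losses, each $\kappa$-Lipschitz on $\mathcal W$, such that the following holds. If a protocol is $(\epsilon_0,\delta)$-DP given $S_1$ with $\delta\le c/\bar Q$, and has leakage at most $\rho$, then every estimate satisfies
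$$
\mathbb P\Big(\|\hat w-w^*\|\ge c\,\chi\,e^{-C\rho\bar Q}\Big)\ge c.
$$
The privacy assumptions are needed only for the instances defined in Appendix B.1.

*Proof.* See Appendix B. ∎

The idea is as follows. An agent must hide a change of its Hessian that preserves its gradient at $w^*$, but it does not yet know $w^*$. Making such a change around one plausible minimizer, and undoing it around another, shifts the agent's linear term. The messages must therefore be nearly insensitive to shifts proportional to the current uncertainty. An uncertainty principle shows that halving this uncertainty requires a definite amount of sensitivity to those shifts. A telescoping sum adds up the costs of all the halvings.

**Corollary 5.3.** Assume (5.1), let $\epsilon<\infty$, and put $Q_1=PN^2/\kappa^2$. There is $c_\epsilon>0$ such that, for $0\le\delta\le c_\epsilon/(Q_1(1+\ln Q_1))$, no protocol that is $(\epsilon,\delta)$-DP given $S_1$ has estimates converging in probability to $w^*$ on every instance. This holds in every dimension, even for ridge regression.

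*Proof.* Apply Theorem 5.2 with $d=1$ and $\rho=1$, letting the losses act on the first coordinate. Up to additive constants, these losses have the form $\frac12(\alpha w_1-y)^2$. By dominated convergence, convergence on every instance would contradict the theorem. ∎

**Corollary 5.4.** There are universal $c,C>0$ for which the following holds. Assume (5.1), $Q\ge1$, $\epsilon\le1$ and $e^{-d}\le\delta\le c/Q$. Let $\mathrm{err}$ be the infimum of the errors that a protocol, $(\epsilon,\delta)$-DP given $S_1$, can guarantee with probability $1-\delta$ on every instance. Then
$$
c\,\chi\,e^{-C\epsilon^2Q}\le\mathrm{err}\le4\,e^{-c\epsilon^2Q/\ln(1/\delta)}.
$$
If the leakage must also be at most $\rho$, where $\delta\le\rho\le\epsilon^2/\ln(1/\delta)$, then
$$
c\,\chi\,e^{-C\rho Q}\le\mathrm{err}\le4\,e^{-c\rho Q}.
$$

*Proof.* The assumptions give $\ln Q\le d$, so $\bar Q\le2Q$. The lower bounds follow from Theorem 5.2 and Lemma 2.3(ii).

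For the upper bounds, run Algorithm 1 with parameter $\delta/16$ for $J=\lfloor c\rho Q\rfloor$ phases. In the first case take $\rho=\epsilon^2/\ln(1/\delta)$. If $J=0$ nothing is published. Otherwise $d_J\le9d$, so $\mu^2\le\rho/100$ for small $c$. Now apply Lemma 2.3(i) and Theorem 5.1. ∎

## 6. Conclusion

For smooth, strongly convex problems solved over a public channel, disclosing the solution and the local gradients makes exponentially small error possible, but not exact convergence. Disclosing the local Hessians as well permits exact convergence when the losses have Lipschitz Hessians.

Two gaps remain. One is the factor $\ln(1/\delta)$ in the first part of Corollary 5.4. The other is the range of $\delta$ in Corollary 5.3. Some restriction on $\delta$ is necessary. If all agents except a random one publish their data and the remaining agent announces $w^*$, the protocol is exact and $(0,1-1/P)$-DP given $S_1$.

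## Appendix A. Proof of Theorem 5.1

Condition on the history before phase $j$, and suppose $\|\bar w^{j-1}-w^*\|\le r:=r_{j-1}$. Then $w^*\in\mathcal C_j$. Write $w_t=w^{j,t}$. The average noise $\xi_t$ has law $\mathcal N(0,Es^2I)$, where $s=r/(60\sqrt{d_j})$.

The optimality condition of (3.1) gives
$$
\langle\nabla F(w_t)+\xi_t,w_{t+1}-w^*\rangle\le\beta\big(\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2-\|w_{t+1}-w_t\|^2\big).
$$
Convexity, $\beta$-smoothness and Young's inequality then give
$$
F(w_{t+1})-F(w^*)\le\beta\big(\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2\big)+\frac{\|\xi_t\|^2}{2\beta}+\langle\xi_t,w^*-w_t\rangle.
$$
Averaging over $t$ and using strong convexity,
$$
\frac12\|\bar w^j-w^*\|^2\le\frac{r^2}{16}+\frac1{2\beta E}\sum_t\|\xi_t\|^2+\frac1E\sum_t\langle\xi_t,w^*-w_t\rangle.
$$

Put $x=\ln(4j^2/\delta)$. A chi-squared variable with $k$ degrees of freedom exceeds $2k+3x$ with probability at most $e^{-x}$ [14]. Since $E\le17\beta$, the second term is at most $26s^2d_j<0.008r^2$ outside an event of that probability. The last term is a martingale sum with sub-Gaussian variance proxy $4s^2r^2$. Outside another event of probability $e^{-x}$, it is at most $2sr\sqrt{2x}<0.048r^2$.

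The total is then less than $r^2/8$, so $\|\bar w^j-w^*\|\le r/2$. The failure probabilities sum to at most $\sum_j\delta/(2j^2)\le\delta$. ∎

## Appendix B. Proof of Theorem 5.2

### B.1. Preliminaries

**Constants.** Set
$$
B=2e^{\epsilon_0},\quad B'=2B^4,\quad c_1=(eB')^{-1/2},\quad \eta=c_1/18,\quad p_0=\eta/192.
$$
Let $A\ge1$ be a large number, to be fixed in B.5. Until then, the constants $c,C$ do not depend on $A$. Put
$$
a=\frac{\kappa}{PN},\qquad\theta=\frac{a}{A\sqrt{\bar d}},\qquad\sigma=\frac\theta{\sqrt P}=\frac\chi A,\qquad\gamma=\theta^2Pd^2=\frac1{A^2\bar Q}\le1.
$$

**Instances.** An agent's *input* is a pair $x=(\Gamma,b)$, with $\Gamma$ symmetric. Its dataset consists of $N-1$ zero losses and the loss
$$
\ell_x(w)=\frac\kappa4\|w\|^2+mPN\Big(\frac12w^\top\Gamma w-\langle b,w\rangle\Big),\qquad m=1+\frac\kappa{2N}\le\frac32.
$$
Call $x$ *admissible* if $\|\Gamma\|,\|b\|\le a/6$. The Hessian of $\ell_x$ then lies between $\frac\kappa4I$ and $\frac{3\kappa}4I$, and $\ell_x$ is $\kappa$-Lipschitz on $\mathcal W$. We extend the protocol by treating every other input as $(0,0)$.

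We write $b$ for the input $(0,b)$. On admissible inputs $b_1,\dots,b_P$ we have $F(w)=m(\frac12\|w\|^2-\langle\sum_pb_p,w\rangle)$, so $w^*=\sum_pb_p$.

For a symmetric matrix $K$ with $I-K$ invertible, define
$$
\Gamma_K=(I-K)^{-1}K,\qquad X(b,y,K)=\big(\Gamma_K,\ b+\Gamma_K(b+y)\big).
$$
Let $y=\sum_{q\ne p}b_q$. Replacing $b_p$ by $X(b_p,y,K)$ preserves the gradient of agent $p$ at $b_p+y$. If $\|K\|$ and all $\|b_q\|$ are at most $a/12$, both instances are admissible, and they are 1-twins.

Since $(I+\Gamma_K)K=\Gamma_K$, for all $b,y,y'$ we have
$$
X(b,y,K)=X\big(b+K(y-y'),\,y',\,K\big). \tag{B.1}
$$

**The prior.** Draw $b_1,\dots,b_P$ independently from the density $g$ of $\mathcal N(0,\sigma^2I)$. Independently draw a symmetric matrix $K$ whose entries on and above the diagonal are independent centered Gaussians. Their variance is $2\theta^2$ on the diagonal and $\theta^2$ above it. This law is invariant under orthogonal changes of basis.

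Let $\delta_0$ be the probability that $\|K\|>a/12$ or $\sum_q\|b_q\|^2>(a/12)^2$. Gaussian concentration and $\mathbb E\|K\|\le2\theta\sqrt d$ give $\delta_0\le2e^{-cA^2\bar d}$ for large $A$. Since $\gamma\ge A^{-2}e^{-2\bar d}$,
$$
\gamma\to0\quad\text{and}\quad\delta_0/\gamma\to0\quad\text{as }A\to\infty, \tag{B.2}
$$
uniformly in the other parameters.

Let $\mathsf P$ be the law of $(b_1,\dots,b_P,K,\Pi)$ when the protocol runs on $b_1,\dots,b_P$. Let $\mathsf P_p$ be the law of the same tuple when agent $p$ uses $X(b_p,\sum_{q\ne p}b_q,K)$ instead. These two laws are $(\epsilon_0,\delta+\delta_0)$-indistinguishable, with $H^2\le\rho+\delta_0$. Put $\delta'=\delta+2\delta_0$ and $\rho'=\rho+2\delta_0$. All posteriors below are computed under $\mathsf P$.

**Lemma B.1.** For every $\zeta>0$, the protocol and the estimate can be replaced by ones with the following properties.

1. There are countably many partial transcripts, and the protocol ends almost surely on all inputs.
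2. Each message changes the posterior of the speaker's input by at most $\eta/4$ in total variation.
3. For all $p$, the laws $\mathsf P$ and $\mathsf P_p$ are $(\epsilon_0,\delta')$-indistinguishable, with $H^2\le\rho'$.
4. Under $\mathsf P$, the old and new estimates can be coupled to be within $\zeta$, except with probability $2\zeta$.

*Proof.* By martingale convergence, we can choose $T$ and finite partitions of the first $T$ message spaces whose cells suffice, in place of $\Pi$, to compute the estimate within $\zeta$ with probability $1-\zeta$.

Now work backward from $t=T$. The conditional law of the cell of message $t$ is a function of the speaker's input and the earlier messages. Refine the earlier partitions, and replace this function by its conditional expectation given the speaker's input and the earlier cells. Take this expectation under the average of the $P+1$ laws $\mathsf P,\mathsf P_1,\dots,\mathsf P_P$. Fine enough partitions make the $L^1$ error arbitrarily small under each law. The new kernels define a finite protocol. A message-by-message coupling makes its transcript equal to the cells of the old transcript, with probability arbitrarily close to one. This gives properties 3 and 4.

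Encode the messages in bits. Suppose the next bit equals 1 with conditional probability $\alpha\in(0,1)$ under $\mathsf P$. Take a finite grid in $[0,1]$ containing $0,\alpha,1$, with mesh at most $\eta/4$. The speaker draws the bit. It then publishes, step by step, the nearest-neighbor martingale on this grid, started at $\alpha$ and conditioned to be absorbed at the value of the bit.

At position $\alpha'$, the posterior is the mixture, with weights $\alpha'$ and $1-\alpha'$, of the posteriors given the two values of the bit. This gives property 2. The new transcript is a post-processing of the previous one and determines it, so properties 3 and 4 persist. ∎

The next lemma compares two likelihoods at two times. Let $z=(z_0,z_1)$ and $z'=(z_0',z_1')$ be nonnegative pairs, and let $D\ge1$. They are *in range* if $z_0,z_0'>0$ and $z_0/z_0'\in[1/D,D]$. They are *close* if, in addition, $z_1,z_1'>0$ and $\lambda=\ln\frac{z_1z_0'}{z_0z_1'}$ satisfies $|\lambda|\le1$. Define
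$$
\Lambda_D(z,z')=\max(z_1,z_1')\cdot\begin{cases}\lambda^2&\text{if they are close},\\1&\text{otherwise}.\end{cases}
$$
Close pairs satisfy $z_1/z_1'\in[1/(eD),eD]$. Multiplying both first entries by a positive number leaves $\Lambda_D$ unchanged. Multiplying both second entries scales it by the same factor.

**Lemma B.2.** (i) For any five pairs,
$$
\Lambda_{D^4}(z^0,z^4)\le4(eD)^3\sum_{i=1}^4\Lambda_D(z^{i-1},z^i).
$$

(ii) Let $\mathsf R,\mathsf R'$ be finite measures on a countable set of outcomes $\pi$, and let $\pi^-$ be a function of $\pi$. Put $z=(\mathsf R(\pi^-),\mathsf R(\pi))$, and define $z'$ likewise. Let $\Delta$ be the affinity of the two measures on $\pi^-$ minus their affinity on $\pi$. Then
$$
\frac{\Delta}{\sqrt D}\le\sum_\pi\Lambda_D(z,z')\le14\sqrt D\,\Delta+(\mathsf R+\mathsf R')(\text{not in range}).
$$

*Proof.* (i) By symmetry assume $z^0_1\ge z^4_1$. If all consecutive pairs are close, their logarithms $\lambda_i$ add, and the left side is at most $4z_1^0\sum_i\lambda_i^2$. We also have $z_1^0\le(eD)^3z_1^{i-1}$ for each $i$, which gives the claim. Otherwise, the first pair that is not close contributes at least $(eD)^{-3}z_1^0$ to the sum, while the left side is at most $z^0_1$.

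(ii) Write $s=z_1/z_0$ and $s'=z_1'/z_0'$. Summing over outcomes with $z_0z_0'>0$,
$$
\Delta=\frac12\sum_\pi\sqrt{z_0z_0'}\,(\sqrt s-\sqrt{s'})^2=\frac12\sum_\pi\sqrt{z_0z_0'}\,\max(s,s')\,(1-e^{-|\lambda|/2})^2,
$$
where $|\lambda|=\infty$ if $ss'=0$. The last factor lies between $\frac17\min(1,\lambda^2)$ and $\min(1,\lambda^2)$. Each outcome in range therefore contributes between $\Lambda_D/(14\sqrt D)$ and $\sqrt D\,\Lambda_D$ to $\Delta$.

A value of $\pi^-$ that is not in range contributes between $0$ and $\max(z_0,z_0')$ to $\Delta$. It contributes between $\max(z_0,z_0')$ and $z_0+z_0'$ to $\sum\Lambda_D$. ∎

**Lemma B.3.** Let $Y_q$ be independent symmetric random vectors with $\sum_q\mathbb E\min(\|Y_q\|^2,1)\ge s$, where $0<s\le1$. Then $\mathbb P(\|\sum_qY_q\|^2\ge s/4)\ge s/96$.

*Proof.* The variable $Z=\sum_q\min(\|Y_q\|^2,1)$ satisfies $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge s/2)\ge s/8$. Now multiply the $Y_q$ by independent signs. Given the $Y_q$, the squared norm of the signed sum has mean $\sum_q\|Y_q\|^2\ge Z$. Its second moment is at most three times its squared mean. It is therefore at least $Z/2$ with probability at least $1/12$. ∎

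**Lemma B.4.** Let a probability density $\nu$ put mass at least $1-4\eta$ on a ball of radius $r$. Let $\hat\psi$ be the unitary Fourier transform of $\psi=\sqrt\nu$. Then
$$
\int_{\|\omega\|\le\eta d/(er)}|\hat\psi(\omega)|^2\,d\omega\le9\eta.
$$

*Proof.* This is the argument of [7]. The part of $\psi$ outside the ball has $L^2$ norm at most $2\sqrt\eta$. By Cauchy–Schwarz, the transform of the part inside has squared modulus at most $(2\pi)^{-d}$ times the volume of the ball. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence this part has squared norm at most $\eta^d\le\eta$ on the stated frequencies. The triangle inequality finishes the proof. ∎

### B.2. Checkpoints and the potential

The probability of a partial transcript $\pi$ factors as $\prod_pL_p(\pi\mid x_p)$, where $L_p$ is the product of the kernels of agent $p$. The posterior of $(b_1,\dots,b_P)$ is therefore a product of densities $\nu_p^\pi(b)\propto g(b)L_p(\pi\mid b)$.

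Put $R_j=\sigma2^{-j}$. With $b,b'$ drawn independently from $\nu_q^\pi$, define
$$
s_q(\pi,j)=\mathbb E\min\big(\|b-b'\|^2/R_j^2,\,1\big).
$$
Say that $\pi$ *reaches level $j$* if $\sum_{q\ne p}s_q(\pi,j)\le\eta$ for some $p$.

Let $\pi_0$ be the empty transcript. For $j\ge1$, let $\pi_j$ be the first prefix of $\Pi$ that reaches level $j$, is complete, or has $\mathsf P$-probability zero. Since $s_q(\pi,j)$ is nondecreasing in $j$, the checkpoint $\pi_{j-1}$ is a prefix of $\pi_j$.

Initially every $s_q(\pi_0,j)$ exceeds $1/2$. One message changes only one $s_q$, by at most $\eta/2$. Since $P\ge2$, almost surely
$$
\sum_{q\ne p}s_q(\pi_j,j)\ge\eta/2\qquad\text{for every }p.
$$
Let $y,y'$ be independent samples from the posterior of $\sum_{q\ne p}b_q$ at $\pi_j$. Lemma B.3 gives
$$
\mathbb P\big(\|y-y'\|\ge t_j\mid\pi_j\big)\ge p_0,\qquad t_j:=\sqrt{\eta/8}\,R_j. \tag{B.3}
$$

Set $u_j=\theta t_j$, so that $u_{j+1}=u_j/2$. For $h\sim\mathcal N(0,u^2I)$ and $\psi=\sqrt{\nu_p^\pi}$, define the potential
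$$
\phi_p(\pi,u)=\mathbb E_h\int\psi(b)\psi(b+h)\,db=\int e^{-u^2\|\omega\|^2/2}\,|\hat\psi(\omega)|^2\,d\omega\in[0,1]. \tag{B.4}
$$
We show that messages lower its expectation only as far as they leak, and that halving $u$ at a reached level raises it.

### B.3. Upper bound on the decrease between checkpoints

Fix $p$ and $j$. For a value $\pi$ of $\pi_j$, put
$$
z(x)=\big(L_p(\pi_{j-1}\mid x),L_p(\pi\mid x)\big),\qquad M(\pi)=\prod_{q\ne p}\int g(b)L_q(\pi\mid b)\,db.
$$
With $h\sim\mathcal N(0,u_j^2I)$, $y$ as in (B.3), and $K$ an independent draw from its prior, define
$$
U_{p,j}=\sum_\pi M(\pi)\,\mathbb E_h\int\Lambda_{B'}\big(g(b)z(b),\,g(b+h)z(b+h)\big)\,db,
$$
$$
V_{p,j}=\sum_\pi M(\pi)\,\mathbb E_{y,K}\int g(b)\,\Lambda_B\big(z(b),\,z(X(b,y,K))\big)\,db.
$$

Apply Lemma B.2(ii) to the measures $g(b)L_p(\pi\mid b)M(\pi)$ and $g(b+h)L_p(\pi\mid b+h)M(\pi)$. Integrating over $b$ and $h$ gives
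$$
\mathbb E\phi_p(\pi_{j-1},u_j)-\mathbb E\phi_p(\pi_j,u_j)\le\sqrt{B'}\,U_{p,j}. \tag{B.5}
$$

Next apply the lemma to $\mathsf P$ and $\mathsf P_p$, conditionally on $(b_1,\dots,b_P,K)$, and average. This gives $V_{p,j}\le14\sqrt B\,\Delta_{p,j}+6\delta'$, where $\Delta_{p,j}$ is the drop in their affinity between the two checkpoints. To check the last term, consider the event that one likelihood at $\pi_{j-1}$ exceeds $B=2e^{\epsilon_0}$ times the other. Indistinguishability bounds its two probabilities by $2\delta'$ and $\delta'$, and there are two such events. The drops sum to at most $\rho'$, so
$$
\sum_{j=1}^JV_{p,j}\le14\sqrt B\,\rho'+6J\delta'. \tag{B.6}
$$

**Lemma B.5.** $U_{p,j}\le C(V_{p,j}+\gamma^2)$.

*Proof.* Transcripts of $\mathsf P$-probability zero contribute nothing to $U_{p,j}$. For any other $\pi$, draw $y,y'$ as in (B.3) and put $v=y-y'$.

On the event $\|v\|\ge t_j$, we construct an exchangeable pair $K_1,K_2$. Given $(y,y')$, each has the law of $K$, and
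$$
h:=(K_1-K_2)v\sim\mathcal N(0,u_j^2I).
$$
To do so, use an orthonormal basis whose first vector is $v/\|v\|$. The entries of the first column of $K$ are independent, with variances at least $\theta^2\ge u_j^2/\|v\|^2$. Correlate the two copies of each entry so that their difference has variance $u_j^2/\|v\|^2$. Take the entries outside the first row and column to be equal.

By (B.3), generating $h$ in this way and restricting to $\|v\|\ge t_j$ loses at most a factor $p_0$ in $U_{p,j}$.

Put $\tilde b=b+K_1v=b+h+K_2v$. By (B.1), we have a path of five inputs:
$$
b,\quad X(b,y,K_1)=X(\tilde b,y',K_1),\quad\tilde b,\quad X(\tilde b,y',K_2)=X(b+h,y,K_2),\quad b+h.
$$
Let $\mathcal G$ be the event that $g(b)$, $g(\tilde b)$ and $g(b+h)$ are within a factor 2 of one another.

On $\mathcal G$, the integrand of $U_{p,j}$ is at most $2g(b)\Lambda_{B^4}(z(b),z(b+h))$. By Lemma B.2(i), this is at most $C$ times a sum of four terms of the form
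$$
g(b^\circ)\,\Lambda_B\big(z(b^\circ),z(X(b^\circ,y^\circ,K_i))\big),
$$
where $b^\circ\in\{b,\tilde b,b+h\}$ and $y^\circ\in\{y,y'\}$. For fixed $y,y',K_1,K_2$, the point $b^\circ$ is a translate of $b$. Change the variable of integration to $b^\circ$. Each term then contributes at most $V_{p,j}$.

Off $\mathcal G$, bound the integrand by $g(b)L_p(\pi\mid b)+g(b+h)L_p(\pi\mid b+h)$. Translating by $h$ and exchanging $K_1,K_2$ shows that these two terms contribute equally. The first contributes $\mathbb P(\mathcal G^c,\ \|v\|\ge t_j)$, where $b$ is drawn from $\nu_p^\pi$ independently of the other variables given $\pi$.

On $\mathcal G^c$, one of $k=K_1v$ and $k=h$ satisfies $|\ln g(b+k)-\ln g(b)|>1/3$. Hence
$$
|\langle b,k\rangle|>\sigma^2/6\qquad\text{or}\qquad\|k\|^2>\sigma^2/3.
$$
Given $(b,v)$, either choice of $k$ is a centered Gaussian vector with covariance at most $2\theta^2\|v\|^2I$. Marginally, $b$ has law $\mathcal N(0,\sigma^2I)$, and $y,y'$ each have law $\mathcal N(0,(P-1)\sigma^2I)$. Taking expectations over the event $\|v\|\ge t_j$ and using Cauchy–Schwarz,
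$$
\mathbb E\langle b,k\rangle^4\le12\theta^4\,\mathbb E\|b\|^4\|v\|^4\le C\sigma^8\gamma^2,\qquad
\mathbb E\|k\|^4\le12\theta^4d^2\,\mathbb E\|v\|^4\le C\sigma^4\gamma^2.
$$
Markov's inequality bounds the probability by $C\gamma^2$. ∎

### B.4. Lower bound on the increase at a checkpoint

Given $\pi_j$, draw $b\sim\nu_p^{\pi_j}$ and $h\sim\mathcal N(0,u_j^2I)$. Let $n_p$ be the conditional probability that the two arguments of $\Lambda_{B'}$ in $U_{p,j}$ are not close. By the definition of $\Lambda_{B'}$, we have $\mathbb En_p\le U_{p,j}$. Closeness implies $\nu_p^{\pi_j}(b+h)\ge c_1^2\,\nu_p^{\pi_j}(b)$, so
$$
\phi_p(\pi_j,u_j)\ge c_1(1-n_p). \tag{B.7}
$$

Suppose $\pi_j$ reaches level $j$. Then at least $P-1-P/4\ge P/4$ agents satisfy $s_p(\pi_j,j)\le4\eta/P$. By Markov's inequality, the posterior of each such agent puts mass at least $1-4\eta$ on some ball of radius $R_j/\sqrt P$. Lemma B.4 shows that $|\hat\psi|^2$ has mass at most $9\eta=c_1/2$ on frequencies of norm at most
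$$
\Omega=\frac{\eta d\sqrt P}{eR_j}.
$$

By (B.4) and (B.7), each such agent satisfies
$$
\begin{aligned}
\phi_p(\pi_j,u_{j+1})-\phi_p(\pi_j,u_j)
&=\int e^{-u_j^2\|\omega\|^2/2}\big(e^{3u_j^2\|\omega\|^2/8}-1\big)|\hat\psi(\omega)|^2\,d\omega\\
&\ge\frac38u_j^2\Omega^2\,c_1\Big(\frac12-n_p\Big).
\end{aligned}
$$
Here $u_j^2\Omega^2=\eta^3\gamma/(8e^2)$. For all other agents and transcripts, the difference is nonnegative. Using $\gamma\le1$, we obtain
$$
\sum_p\mathbb E\big[\phi_p(\pi_j,u_{j+1})-\phi_p(\pi_j,u_j)\big]\ge c\gamma P\;\mathbb P(\pi_j\text{ reaches level }j)-C\sum_pU_{p,j}. \tag{B.8}
$$

### B.5. Summation

Suppose level $J$ is reached with probability at least $1/2$. The same then holds for every earlier level. The initial potential satisfies
$$
\phi_p(\pi_0,u_1)=\mathbb E\,e^{-\|h\|^2/(8\sigma^2)}\ge1-\frac{u_1^2d}{8\sigma^2}\ge1-\gamma,
$$
and the final potential is at most one. Combine (B.5) and (B.8), sum over $j\le J$, and divide by $P$. The potentials telescope. Lemma B.5 and (B.6) give
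$$
c\gamma J\le\gamma+C\big(\rho+2\delta_0+J(\delta+2\delta_0+\gamma^2)\big).
$$

By (B.2), we can fix $A$, depending only on $\epsilon_0$, so that $C(2\delta_0+\gamma^2)\le c\gamma/4$ and $\delta_0\le\min(\gamma,p_0/16)$. The hypothesis on $\delta$, with a small enough constant, gives $C\delta\le c\gamma/4$. It follows that $J\le C_2(1+\rho\bar Q)$, where $C_2$ depends only on $\epsilon_0$.

Now take $J=\lfloor C_2(1+\rho\bar Q)\rfloor+1$, which does not depend on $\zeta$. With probability more than $1/2$, the protocol ends without reaching level $J$. On this event $\pi_J$ is the whole transcript.

Let $p$ be the agent whose data the estimate uses. Given the transcript, $y=\sum_{q\ne p}b_q$ is independent of $\hat w-b_p$. On the event above, (B.3) shows that $y$ is at distance at least $t_J/2$ from any fixed point with probability at least $p_0/2$. Therefore
$$
\mathbb P\Big(\Big\|\hat w-\sum_qb_q\Big\|\ge t_J/2\Big)\ge p_0/4.
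$$

Choose $\zeta\le\min(t_J/4,\,p_0/32)$ in Lemma B.1 and return to the original protocol. Condition the prior on $\sum_q\|b_q\|^2\le(a/12)^2$, which removes probability at most $\delta_0$. Under this distribution all inputs are admissible, $w^*=\sum_qb_q$, and
$$
\mathbb P\big(\|\hat w-w^*\|\ge t_J/4\big)\ge p_0/8.
$$
Finally, $t_J=\sqrt{\eta/8}\,(\chi/A)\,2^{-J}\ge c\,\chi\,e^{-C\rho\bar Q}$. ∎

## References

1. A. Ambainis, Quantum lower bounds by quantum arguments, *J. Comput. System Sci.* 64 (2002).
2. H. Asi, K. Chadha, G. Cheng, and J. Duchi, Private optimization in the interpolation regime: faster rates and hardness results, ICML, 2022.
3. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. System Sci.* 68 (2004).
4. R. Bassily, A. Smith, and A. Thakurta, Private empirical risk minimization: efficient algorithms and tight error bounds, FOCS, 2014.
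5. M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, From information to exact communication, STOC, 2013.
6. J. Dong, A. Roth, and W. J. Su, Gaussian differential privacy, *J. R. Stat. Soc. Ser. B* 84 (2022).
7. D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, *SIAM J. Appl. Math.* 49 (1989).
8. J. Feigenbaum, A. D. Jaggard, and M. Schapira, Approximate privacy: foundations and quantification, ACM EC, 2010.
9. V. Feldman, T. Koren, and K. Talwar, Private stochastic convex optimization: optimal rates in linear time, STOC, 2020.
10. X. He, A. Machanavajjhala, C. Flynn, and D. Srivastava, Composing differential privacy and secure computation: a case study on scaling private record linkage, ACM CCS, 2017.
11. H. Hendrikx, P. Mangold, and A. Bellet, The relative Gaussian mechanism and its application to private gradient descent, AISTATS, 2024.
12. Z. Huang, S. Mitra, and N. Vaidya, Differentially private distributed optimization, ICDCN, 2015.
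13. E. Kushilevitz, Privacy and communication complexity, *SIAM J. Discrete Math.* 5 (1992).
14. B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).
15. A. Lowy and M. Razaviyayn, Private federated learning without a trusted server: optimal algorithms for convex losses, ICLR, 2023.
16. M. Maithripala, C. Qiu, and Z. Lin, Communication-efficient differentially private gradient tracking for distributed optimization via local updates, arXiv:2610.04854, 2026.
17. N. Nisan and I. Segal, The communication requirements of efficient allocations and supporting prices, *J. Econom. Theory* 129 (2006).
18. E. Nozari, P. Tallapragada, and J. Cortés, Differentially private distributed convex optimization via functional perturbation, *IEEE Trans. Control Netw. Syst.* 5 (2018).
19. M. Ryu and K. Kim, Differentially private distributed convex optimization, arXiv:2302.14514, 2023.
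20. Y. Wang and A. Nedić, Tailoring gradient methods for differentially private distributed optimization, *IEEE Trans. Automat. Control* 69 (2024).
21. J. Wang and Y. Tang, Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: sampling geometry, convergence, and privacy guarantees, arXiv:2611.01373, 2026.
22. M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, Local differential privacy with correlated noise achieves central-DP optimal cost, arXiv:2605.30476, 2026.
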